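\documentclass[journal, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A One-Inequality Analysis of Weak Orthogonal Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Yang and de Hoog on the recovery of
sparse signals from noisy data by weak orthogonal matching pursuit (WOMP). It
rests on one elementary inequality, which bounds the current error by the
largest correlation between the residual and an atom. While atoms are missing,
this inequality forces the algorithm to continue and to choose a correct one.
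When none is missing, it is the required error bound. No projection matrices,
pseudoinverses or singular values are needed. The same proof also yields the
sharp restricted isometry condition $\delta_{k+1}<\rho/\sqrt{k}$ for WOMP with
weak parameter $\rho$, normalized columns and sparsity $k\ge 4\rho^2$.
\end{abstract}

\section{Introduction}

The basic task of compressive sensing \cite{CRT,Donoho} is to reconstruct a
sparse vector $a\in\mathbb{R}^d$ from measurements $f=\Phi a+w$. Here $w$ is
noise and $\Phi\in\mathbb{R}^{n\times d}$ is a known dictionary, typically with
$n\ll d$. We write $\|a\|_0$ for the size of $\supp(a)$ and call $a$
\emph{$k$-sparse} when $\|a\|_0\le k$. Throughout, the columns (atoms)
$\phi_1,\dots,\phi_d$ of $\Phi$ have unit Euclidean norm. Orthogonal matching
pursuit (OMP) looks for the support of $a$ one atom at a time. Its guarantees
are usually expressed through one of two quantities.

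\begin{defn}[\cite{CT}]
  The \emph{restricted isometry constant (RIC)} $\delta_k$ is the least
  $\delta\ge0$ for which
  \[
    (1-\delta)\|u\|_2^2\le\|\Phi u\|_2^2\le(1+\delta)\|u\|_2^2
  \]
  whenever $u$ is $k$-sparse.
\end{defn}

\begin{defn}
  The \emph{mutual coherence} of $\Phi$ is
  $M=\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|$.
\end{defn}

Without noise, $k$ iterations of OMP suffice for all $k$-sparse signals when
$(2k-1)M<1$ \cite{Tropp,DET}. Davenport and Wakin \cite{DW} reached the same
conclusion from $\delta_{k+1}<1/(3\sqrt{k})$, and the threshold was raised to
$1/(1+\sqrt{k})$ in \cite{MS,WS}. For weak orthogonal matching pursuit (WOMP)
with parameter $\rho$, Hern\'andez and Vera \cite{HV} obtained the condition
$\sqrt{k}\delta_{k+1}<\rho(1-\delta_k)$. Yang and de Hoog \cite{YH} introduced
the global 2-coherence and proved a theorem for noisy data that contains all
these guarantees for OMP and WOMP. Later, Mo \cite{Mo} showed that
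$\delta_{k+1}<1/\sqrt{k+1}$ is the sharp condition for OMP when the columns need
not be normalized, and Wen et al.\ \cite{Wen} extended this to noisy data. Kim,
Wang and Shim \cite{KWS} found the sharp noiseless condition for normalized
columns.

Our subject is the theorem of Yang and de Hoog \cite[Theorem~III.1]{YH}. The
shortest earlier proof we know is their own, with details supplied in
\cite[Appendix~B]{YH2}. It first treats the initial iteration. For the later
ones it projects the signal and the noise away from the chosen atoms, represents
the projected signal by a new sparse vector, and applies a correlation lemma to
that vector. A separate argument, taken from \cite{DET}, then bounds the final
error through the norm of a pseudoinverse. The later analyses of noisy OMP in
\cite{Wang,Wen} also project, and they use in addition isometry estimates for
the projected dictionary.

We show that the projection and the separate error analysis can both be dropped.
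The idea is to estimate the actual error $a-x_s$ of the current iterate. The
projected signal is zero once the support has been found, so an estimate for it
says nothing at the end. An estimate for the actual error serves at every stage
$s=0,\dots,k$, and one such estimate (Lemma~\ref{lem:key}) proves the whole
theorem with its original constants. We keep from earlier work the induction on
the iterations and the Cauchy--Schwarz bound for atoms outside the support.

\section{Global 2-Coherence and the Current Error}

We recall the coherence index that appears in the theorem.

\begin{defn}[\cite{YH}]
  The \emph{global 2-coherence} of $\Phi$ is
  \[
    \nu_k=\max_{j,\,T}
    \Big(\sum_{i\in T}\langle\phi_i,\phi_j\rangle^2\Big)^{1/2},
  \]
  where $j$ ranges over all indices and $T$ over all sets of at most $k$ indices
  other than $j$.
\end{defn}

Our only lemma says that a least squares fit on a part of the true support has a
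small error, unless some atom is strongly correlated with its residual.

\begin{lem}\label{lem:key}
  Let $f=\Phi a+w$, where $\supp(a)=\Lambda$ and $\|w\|_2\le\epsilon$. Let
  $S\subseteq\Lambda$, and let $x$ minimize $\|f-\Phi x\|_2$ among the vectors
  supported in $S$. Put
  \[
    h=a-x,\qquad r=f-\Phi x,\qquad
    \mu=\max_i|\langle r,\phi_i\rangle|,\qquad m=|\Lambda\setminus S|.
  \]
  If $\sigma>0$ and $\sigma\|h\|_2\le\|\Phi h\|_2$, then
  \begin{equation}\label{eq:key}
    \sigma^2\|h\|_2\le\sqrt{m}\,\mu+\sigma\epsilon .
  \end{equation}
\end{lem}

Both $S=\emptyset$ and $S=\Lambda$ are allowed. The proof consists of taking the
inner product of $r$ with $\Phi h$. This pairing is familiar from convergence
rate estimates for greedy methods; see \cite{SSZ} and \cite[Lemma~A.3]{Zhang}.
Its noiseless form is used for the projected signal in \cite[Lemma~B.1]{YH2}.

\section{Main Results}

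WOMP is due to Temlyakov \cite{Tem}. Algorithm~\ref{alg} is the version studied
in \cite{YH}, with the iterates regarded as vectors in $\mathbb{R}^d$. The choice
$\rho=1$ gives OMP.

\begin{algorithm}
  \caption{WOMP with parameter $\rho\in(0,1]$ and noise level $\epsilon\ge0$}
  \label{alg}
  \begin{algorithmic}[1]
    \STATE Start from $s=0$, $\Lambda_0=\emptyset$, $x_0=0$, $r_0=f$.
    \WHILE{$\|r_s\|_2>\epsilon$}
      \STATE Choose any $i$ with
        $|\langle r_s,\phi_i\rangle|\ge\rho\max_j|\langle r_s,\phi_j\rangle|$,
        and set $\Lambda_{s+1}=\Lambda_s\cup\{i\}$.
      \STATE Let $x_{s+1}$ minimize $\|f-\Phi x\|_2$ among the $x$ supported in
        $\Lambda_{s+1}$.
      \STATE Set $r_{s+1}=f-\Phi x_{s+1}$ and increase $s$ by one.
    \ENDWHILE
    \STATE Return $\hat a=x_s$.
  \end{algorithmic}
\end{algorithm}

From now on $f=\Phi a+w$, where $\Lambda=\supp(a)$ has $k\ge1$ elements and
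$\|w\|_2\le\epsilon$. We write $|a_{\min}|=\min_{i\in\Lambda}|a_i|$. The results
hold for all admissible choices in line~3.

\begin{thm}[Yang and de Hoog]\label{thm:main}
  Assume that
  \begin{equation}\label{eq:hyp}
    \sqrt{k}\,\nu_k<\rho(1-\delta_k)
    \qquad\text{and}\qquad
    \epsilon<\frac{\rho(1-\delta_k)-\sqrt{k}\,\nu_k}{1+\rho}\,|a_{\min}|.
  \end{equation}
  Then WOMP stops after exactly $k$ iterations, and its output satisfies
  \begin{enumerate}[a)]
    \item $\supp(\hat a)=\supp(a)$;
    \item $\|\hat a-a\|_2^2\le\epsilon^2/(1-\delta_k)$.
  \end{enumerate}
\end{thm}

Our proof also covers two points left implicit in \cite{YH}: the stopping test
is first met at step $k$, and none of the $k$ fitted coefficients is zero.
Setting $\epsilon=0$ gives the noiseless results of that paper.

\begin{cor}[\cite{YH}]\label{cor:noiseless}
  Let $\epsilon=0$, and assume any one of the following:
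  \begin{enumerate}[a)]
    \item $\sqrt{k}\,\delta_{k+1}<\rho(1-\delta_k)$;
    \item $\sqrt{k}\,\nu_k<\rho(1-\sqrt{k-1}\,\nu_{k-1})$;
    \item $kM<\rho(1-(k-1)M)$.
  \end{enumerate}
  Then WOMP returns $a$ after $k$ iterations, and $f$ has no other $k$-sparse
  representation. In particular, this holds for OMP when
  $\delta_k+\sqrt{k}\,\delta_{k+1}<1$.
\end{cor}

At each iteration, the proof of Theorem~\ref{thm:main} applies $\delta_k$ and
$\nu_k$ to a single vector, the current error. Bounding their two contributions
jointly gives a better condition on the RIC.

\begin{cor}\label{cor:sharp}
  Let $k<d$. Put $C=\sqrt{k}$ if $k\ge4\rho^2$, and $C=\rho+k/(4\rho)$
  otherwise. The conclusions of Theorem~\ref{thm:main} remain true when
  \eqref{eq:hyp} is replaced by
  \begin{equation}\label{eq:sharp}
    C\delta_{k+1}<\rho
    \qquad\text{and}\qquad
    \epsilon<\frac{\rho-C\delta_{k+1}}{1+\rho}\,|a_{\min}|.
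  \end{equation}
\end{cor}

\begin{rmk}
  For $\rho=1$ we have $C<\sqrt{k+1}$. For normalized columns,
  Corollary~\ref{cor:sharp} therefore contains \cite[Theorem~1]{Wen}, whose
  hypothesis is $2\epsilon<(1-\sqrt{k+1}\,\delta_{k+1})|a_{\min}|$. For $\rho=1$
  and $k\ge2$, the threshold $1/C$ is the one found in \cite{KWS}.
\end{rmk}

\begin{rmk}
  The threshold $\rho/\sqrt{k}$ cannot be raised, as a variant of the example in
  \cite{MS} shows. Let $e_1,\dots,e_{k+1}$ be the standard basis of
  $\mathbb{R}^{k+1}$ and let $f=e_1+\dots+e_k$. Take $\phi_i=e_i$ for $i\le k$
  and $\phi_{k+1}=(\rho/k)f+\sqrt{1-\rho^2/k}\,e_{k+1}$. The nonzero eigenvalues
  of $\Phi^T\Phi-I$ are $\pm\rho/\sqrt{k}$, so $\delta_{k+1}=\rho/\sqrt{k}$. The
  correlations of $f$ with the atoms are $1,\dots,1,\rho$, so WOMP may begin
  with the wrong atom $\phi_{k+1}$.
\end{rmk}

\section{Conclusion}

We have derived the recovery theorem of Yang and de Hoog from one inequality for
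the error of the current iterate. For $m\ge1$, inequality \eqref{eq:key} rules
out an early stop, a repeated atom and a wrong atom at once. For $m=0$ it is the
error bound. The same argument gives a condition on the RIC for WOMP that is
sharp when $k\ge4\rho^2$.

\appendix

The first two proofs below form the complete proof of Theorem~\ref{thm:main}.
The other two concern only the corollaries.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
  The vector $h$ is supported in $\Lambda$, and $\Phi h=r-w$. The least squares
  residual $r$ is orthogonal to $\phi_i$ for $i\in S$. By the Cauchy--Schwarz
  inequality,
  \[
    \|\Phi h\|_2^2
    =\sum_{i\in\Lambda\setminus S}h_i\langle r,\phi_i\rangle
      -\langle w,\Phi h\rangle
    \le\sqrt{m}\,\mu\|h\|_2+\epsilon\|\Phi h\|_2
    \le\Big(\frac{\sqrt{m}\,\mu}{\sigma}+\epsilon\Big)\|\Phi h\|_2 .
  \]
  Hence $\sigma\|h\|_2\le\|\Phi h\|_2\le\sqrt{m}\,\mu/\sigma+\epsilon$.
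\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  With $\sigma=\sqrt{1-\delta_k}\in(0,1]$ and $\nu=\nu_k$, the hypothesis reads
  \begin{equation}\label{eq:gap}
    (1+\rho)\epsilon<(\rho\sigma^2-\sqrt{k}\,\nu)\,|a_{\min}|.
  \end{equation}
  Suppose that WOMP has made $s$ iterations and chosen $s$ distinct elements of
  $\Lambda$, as is the case for $s=0$. We use the notation of
  Lemma~\ref{lem:key} with $S=\Lambda_s$, so $h=a-x_s$ and $m=k-s$. Since $h$ is
  supported in $\Lambda$, the definitions of $\delta_k$ and $\nu_k$ and the
  Cauchy--Schwarz inequality give
  \begin{equation}\label{eq:two}
    \sigma\|h\|_2\le\|\Phi h\|_2,\qquad
    |\langle\Phi h,\phi_j\rangle|\le\nu\|h\|_2\quad(j\notin\Lambda).
  \end{equation}

  \emph{Case $m\ge1$.} The vector $h$ agrees with $a$ on
  $\Lambda\setminus\Lambda_s$, so $\|h\|_2/\sqrt{m}\ge|a_{\min}|$. By
  \eqref{eq:key} we have $\mu\ge\sigma^2\|h\|_2/\sqrt{m}-\epsilon$. Using
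  $m\le k$ and then \eqref{eq:gap}, we get
  \[
    \rho\mu-\nu\|h\|_2
    \ge(\rho\sigma^2-\sqrt{k}\,\nu)\frac{\|h\|_2}{\sqrt{m}}-\rho\epsilon
    >\epsilon .
  \]
  Thus $\|r_s\|_2\ge\mu>\epsilon$, so WOMP continues, and the index it chooses
  satisfies $|\langle r_s,\phi_i\rangle|\ge\rho\mu>\nu\|h\|_2+\epsilon$. This
  excludes $i\in\Lambda_s$, where the correlation is zero. It also excludes
  $i\notin\Lambda$, by \eqref{eq:two} and $r_s=\Phi h+w$. So $i$ is a new element
  of $\Lambda$, and by induction WOMP reaches $s=k$.

  \emph{Case $m=0$.} Now $\Lambda_k=\Lambda$, so
  $\|r_k\|_2\le\|f-\Phi a\|_2\le\epsilon$ and WOMP stops. Inequality
  \eqref{eq:key} reads $\|a-\hat a\|_2\le\epsilon/\sigma$, which is b). Since
  $\epsilon<\sigma^2|a_{\min}|$, this error is less than $|a_{\min}|$. Hence
  $\hat a$ has no zero entry on $\Lambda$, which gives a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noiseless}]
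  We compare the constants as in \cite{YH}. Let $\Phi_T$ consist of the columns
  indexed by $T$, and consider the matrices $\Phi_T^T\Phi_T-I$ with
  $|T|\le l+1$, where $l\ge0$. They are symmetric with zero diagonal. Their
  largest spectral norm is $\delta_{l+1}$, and the largest $\ell_2$ norm of any
  of their columns is $\nu_l$. The spectral norm of a symmetric matrix lies
  between the largest $\ell_2$ norm and the largest $\ell_1$ norm of its
  columns. Each column has at most $l$ nonzero entries, so
  \begin{equation}\label{eq:compare}
    \nu_l\le\delta_{l+1}\le\sqrt{l}\,\nu_l\le lM .
  \end{equation}
  Taking $l=k$ and $l=k-1$, we see that each of a)--c) implies \eqref{eq:hyp}
  with $\epsilon=0$. Hence WOMP returns $a$ after $k$ iterations.

  Suppose also that $f=\Phi b$ with $\|b\|_0\le k$. Since $\delta_k<1$, we have
  $f\ne0$ and so $b\ne0$. Both $\nu_l$ and $\delta_l$ are nondecreasing in $l$,
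  so Theorem~\ref{thm:main} applies to $b$ as well. The same run of WOMP then
  returns both $a$ and $b$, and $b=a$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
  Put $\delta=\delta_{k+1}$ and $t=\min\{1,\sqrt{k}/(2\rho)\}$, so that
  $C=\sqrt{k}+\rho(1-t)^2$. As $C\ge1\ge\rho$, condition \eqref{eq:sharp} gives
  $\delta_k\le\delta<1$ and $\epsilon<(1-\delta_k)|a_{\min}|$. The case $m=0$ in
  the proof of Theorem~\ref{thm:main} is therefore unchanged.

  The case $m\ge1$ requires only numbers $\sigma\in(0,1]$ and $\nu\ge0$
  satisfying \eqref{eq:gap} and \eqref{eq:two}, and these may depend on $h$. Put
  $u=h/\|h\|_2$ and take
  \[
    \sigma=\min\{1,\|\Phi u\|_2\},\qquad
    \nu=\max_{j\notin\Lambda}|\langle\Phi u,\phi_j\rangle| .
  \]
  Then $\sigma>0$ and \eqref{eq:two} holds. Also $\nu\le\nu_k\le\delta$ by
  \eqref{eq:compare}. To obtain \eqref{eq:gap} it suffices to show that
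  $\rho\sigma^2-\sqrt{k}\,\nu\ge\rho-C\delta$.

  If $\sigma=1$, this follows from $C\ge\sqrt{k}$. Otherwise
  $\sigma=\|\Phi u\|_2$. In the manner of \cite{Mo,KWS}, we apply the definition
  of $\delta$ to the $(k+1)$-sparse vector $u\pm te_j$, where $j$ attains the
  maximum defining $\nu$ and $e_j$ is the $j$th standard basis vector. For the
  appropriate sign this gives
  \[
    \sigma^2-2t\nu+t^2\ge(1-\delta)(1+t^2).
  \]
  Since $\sqrt{k}-2\rho t\ge0$, we conclude that
  \begin{align*}
    \rho\sigma^2-\sqrt{k}\,\nu
    &=\rho(\sigma^2-2t\nu)-(\sqrt{k}-2\rho t)\nu\\
    &\ge\rho-\rho(1+t^2)\delta-(\sqrt{k}-2\rho t)\delta
    =\rho-C\delta. \qedhere
  \end{align*}
\end{proof}

\end{document}
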